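\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\e}{\varepsilon}
\newcommand{\bP}{\overline\Phi}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title{Model-free screening at small levels:\\ the tails of the Eicker--White $t$-statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how far into the tails the Gaussian calibration of the heteroskedasticity-robust $t$-statistic remains valid, without assuming a regression model. We prove a non-asymptotic Cram\'er type inequality which allows heavy-tailed errors. For Weibull type regressors and errors with polynomial tails, we compute the exact logarithmic rate of $\PP(T_n>x)$ in the whole range $\sqrt{\log n}\ll x\ll\sqrt n$. This rate is in general not Gaussian, even for Gaussian regressors. The Gaussian approximation holds on a zone $o(n^\nu)$, $\nu\le 1/6$, if and only if an orthogonality relation holds and $\nu$ does not exceed an explicit exponent, which differs between simple and multiple regression. We deduce which false positive rates can be prescribed in model-free screening, and we give a modified rule which is valid down to $\exp(-o(n^{1/3}))$ under moments of order six.
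\end{abstract}

\tableofcontents

\section{Introduction, objectives and notations}

Consider a real response $Y$ and $p$ candidate variables $X^{(1)},\dots,X^{(p)}$, observed on $n$ independent and identically distributed individuals. Screening, in the sense of Fan and Lv \cite{FL}, uses marginal statistics to find a small set containing
$$\M^*=\{j\le p\,;\ \mathrm{Cov}(X^{(j)},Y)\neq0\}.$$
Let $\hat\tau_j$ be the least squares slope of $Y$ on $X^{(j)}$, and let $\hat v_j/n$ be the sandwich estimator of its variance, due to Eicker \cite{Ei} and White \cite{W}. Dedecker, Taupin and Tocquet \cite{DTT} study the rule
\begin{equation}\label{rule}
\widehat\M=\Big\{j\le p\,;\ \frac{\sqrt n\,|\hat\tau_j|}{\sqrt{\hat v_j}}>\gamma\Big\},\qquad \gamma=\Phi^{-1}(1-q/2),
\end{equation}
where $\Phi$ is the standard Gaussian distribution function (whether the inequality is strict plays no role below). With no model linking $Y$ to the $X^{(j)}$'s, they prove the Sure Screening Property (SSP). Under moments of order 12, they also show that the False Positive Rate
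$$\FPR=\E\big|\widehat\M\setminus\M^*\big|\big/\big(p-|\M^*|\big)$$
equals $q+O(n^{-1/2}\log n)$.

This last estimate is informative only when $q\gg n^{-1/2}\log n$. But keeping the expected number of false selections bounded requires $q$ of order $1/p$, and the application in \cite{DTT} uses $q=5\times10^{-5}$ with $n=192$. Our objective is to decide when $\FPR/q\to1$, and to find the true order of the FPR when this fails. This is a question about the moderate deviations of the studentized slope $T_n=\sqrt n(\hat\tau-\tau)/\sqrt{\hat v}$.

For Student's statistic of a mean, the answer is classical. Shao \cite{S} proved that the logarithm of its tail is equivalent to $-x^2/2$ for $1\ll x\ll\sqrt n$ whenever the variance is finite. Jing, Shao and Wang \cite{JSW} obtained the relative error $O((1+x)^3/\sqrt n)$ under three moments. Consequently $\exp(o(n^{1/3}))$ tests can be calibrated simultaneously \cite{FHY,LS}. Extensions to studentized $U$-statistics are given in \cite{SZ}, and self-normalization is used for screening in \cite{CTW}, under exponential type tails. For the sandwich statistic, the Berry--Esseen bounds of \cite{KRW,CKR,DTT} control the absolute error. The damage done by leverage points in a fixed design is well documented \cite{CJ,H,PP}. We know of no counterpart of \cite{S} or \cite{JSW} for this statistic when the errors have only finitely many moments.

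We provide both counterparts, for any fixed number of regressors. They differ from the results for Student's statistic because of three mechanisms.
\begin{itemize}
\item An observation with $X_i=\overline X$ has no effect on the slope, and its own term in $\hat v$ vanishes. If its response is of order $n$, it shifts all the other residuals by a constant. When the regression function is not affine, this shift can multiply $\hat v$ by a fixed factor $\rho<1$.
\item An observation with $|X_i|$ of order $\sqrt n$ which lies on the fitted line multiplies $T_n$ by a constant larger than one.
\item With two regressors or more, a point of the first kind can hide the error of a point with $|X_i|$ of order $(x\sqrt n)^{1/2}$ only. This moves $T_n$ by an amount of order $x$.
\end{itemize}
Theorem \ref{cramer} shows that nothing else can spoil the Gaussian approximation for $x=o(n^{1/6})$, and Theorem \ref{rate} gives the exact rate produced by the three mechanisms together. For instance, if $X$ is standard Gaussian and $Y$ is $X^2$ plus an independent Student noise of variance one, then $X$ and $Y$ are uncorrelated, but \eqref{rule} selects $X$ with probability $q^{7/11+o(1)}$ when $\log n\ll\log(1/q)\ll n$.

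Two ideas are borrowed. Removing large observations from a self-normalized sum by the Cauchy--Schwarz inequality comes from \cite{S,JSW}. The competition between a Gaussian deviation and one large observation is that of the Linnik zones and of Nagaev's theorem for sums \cite{IL,N}. The main new tool is Lemma \ref{expansion}, an expansion of $T_n$ which remains valid when some errors are arbitrarily large, so that the least squares fit is far from its target.

The results on $T_n$ are stated in Section \ref{sec2}, and their consequences for screening in Section \ref{sec3}. Section \ref{sec4} works out two examples. All proofs are in Section \ref{sec5}.

We write $\bP=1-\Phi$, $t_+=\max(t,0)$, and $|\cdot|$ for the Euclidean norm. The positive constants $c$ (small) and $C$ (large), and those in $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on the parameters $d,K,\alpha,\beta,r$ of the assumptions.

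\section{Moderate deviations for the studentized slope estimator}\label{sec2}

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\R^d\times\R$, with $n\geq3$. Let $\tau$ be the coefficient of the first coordinate of $X$ in the best affine predictor of $Y$, and let $\e$ be the prediction error. The rule \eqref{rule} corresponds to $d=1$, and $d\ge2$ allows adjustment for other variables.

The statistic $T_n$ is unchanged by an invertible affine transformation of the last $d-1$ coordinates, by adding an affine function of them to the first one, and by positive rescalings of the first coordinate and of $Y$. We therefore write $X=(U,X_*)\in\R\times\R^{d-1}$ and $Z=(1,X_*)$, and we assume that
$$\E X=0,\qquad \E XX^T=\mathrm{Id},\qquad \E(U^2\e^2)=1 .$$
By construction $\E(U\e)=0$ and $\E(Z\e)=0$. Let $\hat\pi$ and $\hat\eta$ be the least squares coefficients of $(U_i)$ and of $(\e_i)$ on $(Z_i)$. Set
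$$\hat U_i=U_i-\hat\pi^TZ_i,\qquad \hat\theta=\hat\tau-\tau=\frac{\sum_i\hat U_i\e_i}{\sum_i\hat U_i^2},\qquad \hat\e_i=\e_i-\hat\theta\hat U_i-\hat\eta^TZ_i .$$
The $\hat\e_i$'s are the residuals of the full regression, and
\begin{equation}\label{defT}
T_n=\frac{\sqrt n\,\hat\theta D}{V},\qquad\text{where}\quad D=\frac1n\sum_i\hat U_i^2,\quad V^2=\sum_iv_i^2,\quad v_i=\frac{\hat U_i\hat\e_i}{\sqrt n}.
\end{equation}
A statistic which is not defined is set equal to zero.

Let $m=\E(U^2\e Z)$ and $\Omega=\E(U^2ZZ^T)$. For $\eta,A\in\R^d$ and $w\in\R$, put
$$\sigma^2(\eta)=\E\big(U^2(\e-\eta^TZ)^2\big)=1-2m^T\eta+\eta^T\Omega\eta,$$
$$\rho=\min_\eta\sigma^2(\eta)=1-m^T\Omega^{-1}m,\qquad \|(w,A)\|=\sup_\eta\frac{|w+A^T\eta|}{\sigma(\eta)}.$$
Thus $\rho=1$ if and only if $m=0$, which is the case when $\E(\e|X)=0$. With the envelope $F=1+|X|^2+(1+|X|)|\e|+|UZ|^2$, our basic assumption is
\begin{equation}\tag{H}
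\E F^3\le K\qquad\text{and}\qquad\sigma^2(\eta)\ge(1+|\eta|^2)/K\quad\text{for all }\eta .
\end{equation}
For $d=1$, it holds for some $K$ as soon as $X$ and $Y$ have six moments and $\rho>0$. Under (H), $\|\cdot\|$ is a norm equivalent to $|\cdot|$, with $\|(w,A)\|\ge|w|$ and $\|(w,0)\|=|w|/\sqrt\rho$.

We begin with two lemmas on which all the results rest. Given a scale $a\in[1,\sqrt n]$, we always write $\lambda=a/\sqrt n$, and we call observation $i$ \emph{ordinary} if $F_i\le1/\lambda$. For $\I\subset\{1,\dots,n\}$, let $\langle g\rangle=n^{-1}\sum_{i\in\I}g(X_i,\e_i)$, and
$$W=\sqrt n\,\langle U\e\rangle,\qquad\sigma_\I^2(\eta)=\langle U^2(\e-\eta^TZ)^2\rangle,\qquad t_\I=W/\sigma_\I(0).$$
We say that $\I$ is \emph{regular} if $|\langle g\rangle-\E g|\le C_1\lambda$ for every entry $g$ of $U^2$, $UZ$, $ZZ^T$, $U\e$, $Z\e$ and $U^2ZZ^T$, and if moreover
$$|\langle U^2\e Z\rangle-m|\le C_1\sqrt\lambda,\qquad\langle U^2\e^2\rangle\ge1-C_1\sqrt\lambda,\qquad\langle F^2\rangle\le C_1 .$$

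\begin{Lemma}\label{regular}
Assume (H). For a suitable $C_1=C_1(d,K)$, the set of ordinary observations is regular with probability at least $1-Ce^{-a^2}$. The same is true after removing one or two prescribed indices.
\end{Lemma}

\begin{Lemma}\label{expansion}
Assume (H). Let $\I$ be a regular set, let $\J$ be its complement, and put
$$k=|\J|,\quad s=1+\frac1n\sum_{i\in\J}U_i^2,\quad A=\frac1{\sqrt n}\sum_{i\in\J}U_iZ_i,\quad b=\frac1n\sum_{i\in\J}|Z_i|^2,\quad\mu=\frac{a+|A|}{\sqrt n}.$$
If $k\le a^2$, $b\le1$ and $\mu\le c$, then $\sigma_\I^2(\eta)\ge(1-C\sqrt\lambda)\sigma^2(\eta)$ for all $\eta$, and
\begin{gather}
|\hat\pi|\le C\mu,\qquad|\hat\eta|\le C\lambda+\frac2n\sum_{i\in\J}|Z_i\e_i|,\qquad D=s(1+O(\mu)),\label{ex1}\\
(1+O(\mu))\sqrt n\,\hat\theta=W+A^T\hat\eta+\sum_{i\in\J}v_i+O\big(a\mu+b\mu\sqrt n\,|\hat\eta|\big),\label{ex2}\\
V^2=(1+O(\mu))\Big(\sigma_\I^2(\hat\eta)+\sum_{i\in\J}v_i^2\Big).\label{ex3}
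\end{gather}
\end{Lemma}

Nothing is assumed here about the errors indexed by $\J$. Our first main result is the following Cram\'er type inequality.

\begin{Theorem}\label{cramer}
Assume (H). For $x\ge0$, let $a=x+\sqrt{\log n}$ and
$$L=\frac{|X|^2}n+\frac{|UZ|}{a\sqrt n}+|m|\frac{|Z\e|}{n},\qquad R_n(x)=n\,\E\Big[\min\Big(e^{Ca^2L},\frac1{\bP(x)}\Big)\ind_{a^2L>1}\Big].$$
If $a^3\le c\sqrt n$, then
$$1-C\frac{a^3}{\sqrt n}\le\frac{\PP(T_n>x)}{\bP(x)}\le\exp\Big(C\frac{a^3}{\sqrt n}+CR_n(x)\Big).$$
\end{Theorem}

For $x^2\ge\log n$, the term $a^3/\sqrt n$ has the same order as the error for Student's statistic in \cite{JSW}. Each term of $L$ accounts for one of the mechanisms described in the introduction. If $m=0$, the error $\e$ does not appear in $R_n(x)$.

To compute the tail when $R_n(x)$ is large, we need a lower bound on the law. For $\alpha\in(0,2]$, we say that (D$_\alpha$) holds if $(X,\e)$ has a density $f$ and there exist $\kappa,r_0>0$ such that, for every $\delta>0$ and some $c_\delta>0$,
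\begin{equation}\tag{D$_\alpha$}
\E\,e^{(\kappa-\delta)|X|^\alpha}<\infty\qquad\text{and}\qquad f(y,t)\ge c_\delta\,e^{-(\kappa+\delta)|y|^\alpha}(1+|t|)^{-r_0}\quad\text{on }\R^d\times\R .
\end{equation}
For $y=(u,y_*)\in\R^d$, let $s_y=1+u^2/n$ and $A_y=n^{-1/2}u\,(1,y_*)\in\R^d$. Define
\begin{equation}\label{defI}
I_n(x)=\min\Big\{\frac{w^2}2+\kappa|y|^\alpha\,;\ w\in\R,\ y\in\R^d,\ s_y\|(w,A_y)\|\ge x\Big\}.
\end{equation}

\begin{Theorem}\label{rate}
Let the law of $(X,Y)$ be fixed and satisfy (H) and (D$_\alpha$). If $x_n^2/\log n\to\infty$ and $x_n^2/n\to0$, then
$$\log\PP(T_n>x_n)=-(1+o(1))\,I_n(x_n).$$
Suppose, instead of (D$_\alpha$), that $d=1$, that $X$ is bounded, and that $f(y,t)\ge c(1+|t|)^{-r_0}$ for all $t$ and all $y$ near $0$. Then the conclusion holds with $I_n(x)=\rho x^2/2$.
\end{Theorem}

The two theorems combine into a description of the zone of Gaussian behaviour. Let
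$$\nu_1(\alpha)=\frac\alpha4,\qquad\qquad\nu_d(\alpha)=\frac{\alpha}{8-2\alpha}\quad\text{for }d\ge2 .$$

\begin{Corollary}\label{zones}
Assume (H), and let $\alpha\in(0,2]$.
\begin{enumerate}
\item[(a)] Suppose that $\E\exp(|X|^\alpha/K)\le K$. Suppose also that $\E\exp(|Z\e|^\beta/K)\le K$ for some $\beta\in(0,1]$, or else that $m=0$, in which case we set $\beta=1$. Let $\nu=\min(1/6,\nu_d(\alpha),\beta/2)$. If $x\geq0$ and $a=x+\sqrt{\log n}\le cn^\nu$, then
$$\Big|\frac{\PP(T_n>x)}{\bP(x)}-1\Big|\le C\frac{a^3}{\sqrt n}.$$
\item[(b)] Under (D$_\alpha$), we have $\log\PP(T_n>x_n)\sim-\rho x_n^2/2$ if $\sqrt{\log n}\ll x_n\ll n^{\nu_d(\alpha)}$, and $\log\PP(T_n>x_n)=o(x_n^2)$ if $n^{\nu_d(\alpha)}\ll x_n\ll\sqrt n$.
\item[(c)] Assume (D$_\alpha$), and let $0<\nu\le1/6$. Then $\PP(T_n>x_n)\sim\bP(x_n)$ for every sequence $0\le x_n=o(n^\nu)$ if and only if
$$\E(U^2\e Z)=0\qquad\text{and}\qquad\nu\le\nu_d(\alpha).$$
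\end{enumerate}
\end{Corollary}

Thus, for errors with polynomial tails, the zone $o(n^{1/6})$ of Student's statistic requires $\alpha\ge2/3$ in simple regression and $\alpha\ge1$ in multiple regression. If $m\ne0$, no power zone remains, although the central limit theorem holds.

Changing $\e$ into $-\e$ gives the corresponding results for the left tail. Both theorems and the corollary also hold for the corrections HC2 and HC3 of \cite{MW}, in which $\hat\e_i$ is divided by $(1-h_i)^{1/2}$ or by $1-h_i$, where $h_i$ is the leverage (see the end of Section \ref{proofrate}). These corrections therefore change neither the rate nor the zones.

\section{Theoretical guarantees for screening at small levels}\label{sec3}

In this section $d=1$, $a=\gamma+\sqrt{\log n}$, and every pair $(X^{(j)},Y)$, once standardized, satisfies (H) with the same $K$. The dependence between the $X^{(j)}$'s is arbitrary. Since $2\bP(\gamma)\le e^{-\gamma^2/2}$, we have $a^2\le4\log(n/q)$.

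We also study a modified rule, which still requires no minimization. Form $N=\lceil8a^2\rceil$ disjoint blocks of $\lfloor n/N\rfloor$ observations. Let $X^\circ_j$ and $Y^\circ$ be the medians of the block means of $X^{(j)}$ and of $Y$; this is the classical median-of-means estimator, see \cite{DLLO}. Set
$$T_j^\circ=\frac{\sum_i(X_i^{(j)}-X_j^\circ)(Y_i-Y^\circ)}{\big(\sum_i(X_i^{(j)}-X_j^\circ)^2(Y_i-Y^\circ)^2\big)^{1/2}},\qquad\widehat\M^\circ=\{j\le p\,;\ |T_j^\circ|>\gamma\},$$
and denote by $\FPR^\circ$ the False Positive Rate of $\widehat\M^\circ$.

\subsection{Sure Screening Property}

Let $\e^{(j)}$ be the error of the affine prediction of $Y$ by $X^{(j)}$, and let
$$\theta_j=\mathrm{Cov}(X^{(j)},Y)\big/\big\|(X^{(j)}-\E X^{(j)})\e^{(j)}\big\|_2$$
be the standardized slope.

\begin{Proposition}\label{ssp}
If $a^3\le c\sqrt n$ and $\min_{j\in\M^*}|\theta_j|\ge Ca/\sqrt n$, then each of $\widehat\M$ and $\widehat\M^\circ$ contains $\M^*$ with probability at least $1-C|\M^*|a^3/\sqrt n$.
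\end{Proposition}

\subsection{Control of the False Positive Rate}

The level $q$ may now depend on $n$. The assumptions below concern the standardized pairs $(X^{(j)},Y)$ with $j\notin\M^*$.

\begin{Proposition}\label{fpr}
The rule \eqref{rule} has the following properties.
\begin{enumerate}
\item[(a)] Suppose that $\E|U|^r+\E|\e|^r\le K$ for some $r\ge6$. If $q\ge n^{-\zeta}$ with $\zeta<r/2-1$, then $\FPR/q\to1$. For every $\zeta>r/2-1$, there is a law satisfying these assumptions for some $K$, with $Y$ binary and independent of the $X^{(j)}$'s, such that $\FPR/q\to\infty$ for $q=n^{-\zeta}$.
\item[(b)] Under the assumptions of Corollary \ref{zones}(a), if $\log(n/q)\le c\,n^{\min(1/3,\,\alpha/2,\,\beta)}$, then
$$|\FPR/q-1|\le Cn^{-1/2}\log^{3/2}(n/q).$$
\item[(c)] Suppose that the pairs have a common fixed law satisfying (D$_\alpha$). Then $\FPR=q^{\rho+o(1)}$ if $\log n\ll\log(1/q)\ll n^{\alpha/2}$, and $\FPR=q^{o(1)}$ if $n^{\alpha/2}\ll\log(1/q)\ll n$.
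\end{enumerate}
\end{Proposition}

With the twelve moments of \cite{DTT}, the critical level is thus $n^{-5+o(1)}$, and no finite number of moments allows exponentially small levels. The modified rule has no such limitation.

\begin{Proposition}\label{repair}
Under (H) alone, if $\log(n/q)\le cn^{1/3}$, then
$$|\FPR^\circ/q-1|\le Cn^{-1/2}\log^{3/2}(n/q).$$
\end{Proposition}

In particular, fix $q_0\in(0,1)$ and take $q=q_0/p$ with $\log p=o(n^{1/3})$. The probability that $\widehat\M^\circ$ contains a false positive is then at most $q_0+o(1)$.

\section{Two examples}\label{sec4}

In both examples, $\xi$ is independent of $X$ and has a Student distribution with 13 degrees of freedom, rescaled to variance one. All variables then have twelve moments.

\subsection{A quadratic effect}

Let $X$ be standard Gaussian and $Y=X^2+\xi$. The slope is zero and, before standardization, $\e=X^2-1+\xi$. Hence $\E(X^2\e^2)=11$ and $\E(X^2\e)=2$, so that $\rho=7/11$. Conditions (H) and (D$_2$) hold. Therefore \eqref{rule} selects $X$ with probability $q^{7/11+o(1)}$ whenever $\log n\ll\log(1/q)\ll n$.

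Take $p$ such variables, conditionally independent given $Y$, with $\log n\ll\log p\ll n$. The Bonferroni choice $q=0.05/p$ gives $p^{4/11+o(1)}$ false positives on average. If $\xi$ is replaced by a Gaussian variable, Corollary \ref{zones}(a) shows that this average tends to $0.05$ when $\log p=o(n^{1/3})$. Note that the failure is caused by an event of polynomially small probability. It concerns small $q$, and says nothing against the rule at a fixed level.

\subsection{The cost of one adjustment variable}

Let $X\in\R^d$ have a density proportional to $\exp(-\kappa|y|^{2/3})$, with $\kappa$ chosen so that its covariance is the identity, and let $Y=\xi$. The linear model is exact and homoskedastic, so $m=0$. By Corollary \ref{zones}(c), the Gaussian approximation holds on the zone $o(n^{1/6})$ if $d=1$. If $d=2$, it holds on the zone $o(n^{1/10})$ and on no larger power zone.

\section{Proofs}\label{sec5}

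\subsection{Known results and a preliminary lemma}

\textbf{Self-normalized sums} (\cite{JSW}, Theorem 2.3). Let $\xi_1,\dots,\xi_N$ be i.i.d.\ and centered, with variance one and $\E|\xi_1|^3\le K$. For $0\le y\le cN^{1/6}$,
\begin{equation}\label{JSW}
\PP\Big(\sum\xi_i\Big/\Big(\sum\xi_i^2\Big)^{1/2}>y\Big)=\bP(y)\Big(1+O\Big(\frac{(1+|y|)^3}{\sqrt N}\Big)\Big).
\end{equation}
Applying this to the $-\xi_i$'s extends it to $-1\le y\le0$.

\medskip\noindent\textbf{Bernstein's inequality} (\cite{BLM}, Chapter 2). Let $g_1,\dots,g_N$ be i.i.d.\ with $N\le n$, $|g_1|\le M$ and $\E g_1^2\le v$. With probability at least $1-2e^{-a^2}$,
\begin{equation}\label{Bern}
\Big|\frac1n\sum(g_i-\E g_i)\Big|\le\sqrt{2v}\,\lambda+2M\lambda^2.
\end{equation}
If $g_1\ge0$, then $n^{-1}\sum(g_i-\E g_i)\ge-\sqrt{2v}\,\lambda$ with probability at least $1-e^{-a^2}$.

\medskip\noindent\textbf{G\"artner--Ellis theorem} (\cite{DZ}, Theorem 2.3.6). Suppose that $a_n\to\infty$ and that $a_n^{-2}\log\E e^{ta_nW_n}\to t^2/2$ for every real $t$. If $w_n/a_n$ converges, then for every $\delta>0$,
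$$\PP(|W_n-w_n|\le\delta a_n)\ge\exp(-w_n^2/2-o(a_n^2)).$$

\noindent\textbf{Median of means} (see \cite{DLLO}). If $N=\lceil8a^2\rceil\le n/2$, the median of the block means lies within $9\lambda$ standard deviations of the expectation with probability at least $1-e^{-a^2}$. Indeed, each block fails with probability at most $1/4$ by Chebyshev's inequality, and Hoeffding's inequality applies to the number of failures.

\medskip\noindent\textbf{Adding one observation.} In a least squares problem with regressors $x_i$, let $e_i$ be the prediction error at observation $i$ of the fit computed without it. The residual of the full fit at $i$ is $(1-h_i)e_i$, with $0\le h_i<1$. The two coefficient vectors differ by $(\sum_lx_lx_l^T)^{-1}x_ie_i$.

\begin{Lemma}\label{sum}
Assume (H). Let $x\ge0$ and $a=x+\sqrt{\log n}$, with $a^3\le c\sqrt n$. Let $\I$ be the set of ordinary observations and $\J$ its complement. Let $G\ge0$ be a function of $(X,\e)$, and $\Delta=\sum_{i\in\J}(1+G_i)$. Suppose that, outside an event of probability at most $Ce^{-a^2}$, a statistic $S$ satisfies:
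\begin{enumerate}
\item[(i)] $|S-t_\I|\le Ca\lambda$ if $\J=\emptyset$;
\item[(ii)] $S_+^2\le(t_\I)_+^2+\Delta+C$ if $\Delta\le a^2$.
\end{enumerate}
Then, with $\omega=\min(e^G,1/\bP(x))$,
$$1-C\frac{a^3}{\sqrt n}\le\frac{\PP(S>x)}{\bP(x)}\le\exp\Big(C\frac{a^3}{\sqrt n}+Cn\,\E\big(\omega\ind_{F>1/\lambda}\big)\Big).$$
\end{Lemma}

\begin{proof}
Let $\epsilon=a^3/\sqrt n=a^2\lambda=n\lambda^3$. Then $n\PP(F>1/\lambda)\le K\epsilon$. Since $\bP(y)$ is of order $e^{-y^2/2}/(1+y)$,
\begin{equation}\label{mills}
\bP(y)\le Ce^{x^2-y^2}\bP(x)\qquad(0\le y\le x).
\end{equation}
In particular $e^{-a^2}\le e^{-x^2}/n\le C\epsilon\bP(x)$, so the exceptional event can be ignored.

Let $t$ be the self-normalized sum of all the $U_i\e_i$'s. By \eqref{JSW}, and since $1+x\le a$,
\begin{equation}\label{main}
\PP(t>x\pm Ca\lambda)=\bP(x)(1+O(\epsilon)).
\end{equation}
By \eqref{JSW} and \eqref{mills}, for every deterministic set $B$ with $|B|\le a^2$ and every $u\ge0$,
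\begin{equation}\label{shift}
\PP\big((t_{B^c})_+^2>x^2-u\big)\le Ce^u\bP(x).
\end{equation}

\emph{Lower bound.} The Cauchy--Schwarz inequality gives $t_+^2\le1+(t_{\{i\}^c})_+^2$. By independence and \eqref{shift},
$$\PP(t>x,\ \J\ne\emptyset)\le Cn\PP(F>1/\lambda)\bP(x)\le C\epsilon\bP(x).$$
The lower bound follows from (i) and \eqref{main}.

\emph{Upper bound.} By (i) and \eqref{main}, the case $\J=\emptyset$ contributes at most $\bP(x)(1+C\epsilon)$. Fix $B\neq\emptyset$, and condition on the observations in $B$, none of which is ordinary. On $\{\J=B\}$ they determine $\Delta$. Outside the exceptional event, $\{S>x,\J=B\}$ has conditional probability at most $Ce^\Delta\bP(x)$. This follows from (ii) and \eqref{shift} if $\Delta\le a^2$, and from \eqref{mills} with $y=0$ otherwise. The conditional probability is also at most one, hence at most $C\bP(x)\prod_{i\in B}(e\,\omega_i)$. Integrating and summing over $B\neq\emptyset$ gives
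$$C\bP(x)\Big[\big(1+e\,\E(\omega\ind_{F>1/\lambda})\big)^n-1\Big].$$
We conclude with the inequality $C(e^u-1)\le e^{Cu}-1$, valid for $C\ge1$ and $u\ge0$.
\end{proof}

\subsection{Proof of Proposition \ref{ssp}}

Fix $j\in\M^*$, and standardize so that $Y=\theta_jU+\e$. With probability at least $1-Ca^3/\sqrt n$, all observations are ordinary, they form a regular set, $|X_j^\circ|\le C\lambda$ and $|Y^\circ|\le C\lambda(1+|\theta_j|)$. We work on this event.

Lemma \ref{expansion} with $\J=\emptyset$ gives $|\hat\theta|\le C\lambda$, $D\ge1/2$ and $0<V\le C$. The statistic in \eqref{rule} is thus
$$\sqrt n\,|\theta_j+\hat\theta|D/V\ge c\sqrt n\,|\theta_j|-Ca.$$
The products $(U_i-X_j^\circ)(Y_i-Y^\circ)$ have average $\theta_j+O(\lambda(1+|\theta_j|))$ and quadratic mean at most $C(1+|\theta_j|)$. Hence
$$|T_j^\circ|\ge c\sqrt n\,|\theta_j|/(1+|\theta_j|)-Ca.$$
Both lower bounds exceed $a\ge\gamma$ when $|\theta_j|/\lambda$ is large enough and $\lambda$ is small enough. A union bound over $\M^*$ ends the proof. \qed

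\subsection{Proof of Proposition \ref{fpr}}

For $j\notin\M^*$ the slope is zero, so the FPR is the average over these indices of $\PP(|T_n|>\gamma)$. Moreover $q=2\bP(\gamma)$, and $\gamma^2\sim2\log(1/q)$ as $q\to0$. Items (b) and (c) follow from Corollary \ref{zones}, applied to both tails.

In (a) we have $a^2=O(\log n)$. The inequality $a^2L>1$ forces $|U|>c/\lambda$ or $|\e|>c/\lambda^2$. Hence $R_n(\gamma)\le Cn\lambda^r/q$, which tends to zero if $\zeta<r/2-1$, and Theorem \ref{cramer} applies.

For the converse, choose $r<r'<2\zeta+2$. Let each $X^{(j)}$ be symmetric with $\PP(|X^{(j)}|>t)=t^{-r'}$ for $t\ge1$, and let $Y=\e$ be an independent fair sign. Let $E_i$ be the event that $U_i/\sqrt n\in[a^3,2a^3]$ and that the other observations are all ordinary and form a regular set. These events are disjoint, and $\PP(E_i)\ge c(a^3\sqrt n)^{-r'}$ for large $n$.

On $E_i$, apply Lemma \ref{expansion} with $\J=\{i\}$ and $A=U_i/\sqrt n$. We have $\hat\eta=O(\lambda)$, $D\ge cA^2$, and
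$$\sqrt n\,\hat\theta D=n^{-1/2}\sum_l\hat U_l\e_l=W+\e_iA-\sqrt n\,\hat\pi\hat\eta=\e_iA+O(a).$$
Thus $\sqrt n\,\hat\theta=O(1)$. Then \eqref{ex2} gives $v_i=O(a)$, and \eqref{ex3} gives $0<V\le Ca$. Therefore $|T_n|\ge ca^2>\gamma$ for large $n$. It follows that $\FPR\ge n^{1-r'/2+o(1)}\gg n^{-\zeta}$. \qed

\subsection{Proof of Proposition \ref{repair}}

Fix $j\notin\M^*$, and standardize so that $Y=\e$. Outside an event of probability $Ce^{-a^2}$, the set $\I$ of ordinary observations is regular and $|X_j^\circ|+|Y^\circ|\le C\lambda$. Let $\xi_i=(U_i-X_j^\circ)(\e_i-Y^\circ)/\sqrt n$. Since $\langle U\rangle$ and $\langle\e\rangle$ are $O(\lambda)$, and $\langle F^2\rangle\le C_1$,
$$\sum_{i\in\I}\xi_i=W+O(a\lambda),\qquad\Big(\sum_{i\in\I}\xi_i^2\Big)^{1/2}=\sigma_\I(0)+O(\lambda).$$
As $|W|\le C_1a$ and $\sigma_\I(0)\ge1/2$, the ratio of these two quantities is $t_\I+O(a\lambda)$. This gives (i) of Lemma \ref{sum}. By the Cauchy--Schwarz inequality,
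$$(T_j^\circ)_+^2\le\big((t_\I)_++Ca\lambda\big)^2+|\J|\le(t_\I)_+^2+|\J|+Ca^2\lambda,$$
which is (ii) with $G=0$. We apply Lemma \ref{sum} to $T_j^\circ$ and, after changing $\e$ into $-\e$, to $-T_j^\circ$. Averaging over $j$ gives the result. \qed

\subsection{Proof of Lemma \ref{regular}}

Let $\chi=\ind_{F\le1/\lambda}$. Since $F\ge1$, we have $\E F^l\le K$ and $\E(F^l(1-\chi))\le K\lambda^{3-l}$ for $0\le l\le3$. We also have $\E(F^4\chi)\le K/\lambda$. We apply \eqref{Bern} to $g\chi$, for finitely many functions $g$.

The functions in the first condition of regularity satisfy $|g|\le F$. We take $v=K$ and $M=1/\lambda$, and the total error is $O(\lambda)$. The entries of $U^2\e Z$ are bounded by $F^{3/2}$. We take $v=K$ and $M=\lambda^{-3/2}$, and the error is $O(\sqrt\lambda)$. For $g=F^2$, the choice $v=K/\lambda$, $M=\lambda^{-2}$ gives $\langle F^2\rangle\le C$. For $g=U^2\e^2$, the one-sided inequality with $v=K/\lambda$ gives $\langle g\rangle\ge1-C\sqrt\lambda$.

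Omitting two indices changes the expectations of these averages by at most $2K/n\le2K\lambda^2$. \qed

\subsection{Proof of Theorem \ref{cramer}}

We check the assumptions of Lemma \ref{sum} for $S=T_n$ and $G=C_2a^2L$, where $C_2$ is a large constant chosen last. By Lemma \ref{regular}, we may suppose that the set $\I$ of ordinary observations is regular. Then $|W|\le C_1a$ and $1/2\le\sigma_\I(0)\le C$.

Suppose that $\J=\emptyset$. Then $\mu=\lambda$ and $|\hat\eta|\le C\lambda$, so that $\sigma_\I(\hat\eta)=\sigma_\I(0)+O(\lambda)$. Lemma \ref{expansion} yields $T_n=t_\I+O(a\lambda)$, which is (i).

Suppose now that $\Delta\le a^2$, and let $\ell=\sum_{i\in\J}L_i\le1/C_2$. The definition of $L$ gives
$$k\le a^2,\qquad s\le1+\ell,\qquad|A|\le a\ell,\qquad b\le\lambda^2+\ell,\qquad\mu\le2\lambda .$$
Hence Lemma \ref{expansion} applies, and \eqref{ex1} shows that $|m||\hat\eta|\le C(\lambda+\ell)$. By (H) and regularity, the eigenvalues of $\langle U^2ZZ^T\rangle$ are at least $1/(2K)$. Therefore
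\begin{align*}
\sigma_\I^2(\hat\eta)&\ge\sigma_\I^2(0)-2|m||\hat\eta|-2C_1\sqrt\lambda\,|\hat\eta|+\frac{|\hat\eta|^2}{2K}\\
&\ge\big(1-C(\lambda+\ell)\big)\sigma_\I^2(0)+\frac{|\hat\eta|^2}{4K}.
\end{align*}
The right-hand side of \eqref{ex2} is at most
$$(W_++Ca\lambda)+Ca(\lambda^2+\ell)\,|\hat\eta|+\sqrt k\,\Big(\sum_{i\in\J}v_i^2\Big)^{1/2}.$$
We apply the Cauchy--Schwarz inequality to these three terms, and we use \eqref{ex1} and \eqref{ex3}. This gives
\begin{align*}
(T_n)_+^2&\le\big(1+C(\lambda+\ell)\big)\Big[\big((t_\I)_++Ca\lambda\big)^2+Ca^2(\lambda^2+\ell)^2+k\Big]\\
&\le(t_\I)_+^2+k+Ca^2(\lambda+\ell).
\end{align*}
The last constant does not depend on $C_2$, and $a^2\lambda\le1$. So (ii) holds for $C_2$ large enough. Finally, splitting according to whether $a^2L\le1$,
$$n\,\E\big(\omega\ind_{F>1/\lambda}\big)\le e^{C_2}K\frac{a^3}{\sqrt n}+n\,\E\big(\omega\ind_{a^2L>1}\big),$$
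and the last term is at most $R_n(x)$ if $C\ge C_2$. \qed

\subsection{Proof of Theorem \ref{rate}}\label{proofrate}

Here the constants may depend on the law. We fix a small $\delta>0$, and we write $x=x_n$, $I=I_n(x)$ and $a=\sqrt{2I}$. We call $w^2/2+\kappa|y|^\alpha$ the \emph{cost} of $(w,y)$.

\subsubsection*{Properties of the rate}

Multiplying $w$ and $u$ by $t\ge1$ multiplies $s_y\|(w,A_y)\|$ by at least $t$, and the cost by at most $t^2$. Hence, for every $x'>0$,
\begin{equation}\label{scal}
I_n(tx')\le t^2I_n(x')\qquad(t\ge1).
\end{equation}
The choice $y=0$ gives $I\le\rho x^2/2$, so that $a\le x$ and $\lambda\to0$. If $|y|\le n^{1/4}$, then $s_y$ and $|A_y|$ are bounded, and the constraint in \eqref{defI} forces $|w|\ge cx$. Thus $I\ge c\min(x^2,n^{\alpha/4})\gg\log n$.

The constraint is also satisfied by $w=0$ and $u=Cx\sqrt n$ if $d=1$, and by $w=0$ and $u=|y_*|=C(x\sqrt n)^{1/2}$ if $d\ge2$. Consequently, for $R\geq0$,
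\begin{equation}\label{size}
\kappa R^\alpha\le2I\quad\Longrightarrow\quad R\le Cx\sqrt n\ \text{ if }d=1,\qquad R^2\le Cx\sqrt n\ \text{ if }d\ge2 .
\end{equation}
Lastly, let $\chi=\ind_{F\le1/\lambda}$. Since $|\lambda U\e\chi|\le1$, Taylor's formula and (H) give, for every fixed real $t$,
\begin{equation}\label{mgf}
\E e^{t\lambda U\e\chi}=1+t^2\lambda^2/2+O(\lambda^3).
\end{equation}

\subsubsection*{The upper bound}

Let $\I$ be the set of ordinary observations and $\J$ its complement. Let
$$\mathcal H=\{i\,;\ |X_i|^2>1/\lambda\}\subset\J,\qquad R=\Big(\sum_{i\in\mathcal H}|X_i|^\alpha\Big)^{1/\alpha},\qquad \delta_n=(\log(1/\lambda))^{-1/2}.$$
Consider the event
$$E=\big\{\I\text{ is regular},\quad k\le\delta_na^2,\quad W^2/2+\kappa R^\alpha<(1-\delta)I\big\}.$$

\noindent\underline{Probability of $E^c$.} The variable $k=|\J|$ is binomial with mean at most $K\lambda a^2$. Hence, for large $n$,
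$$\PP(k>\delta_na^2)\le(eK\lambda/\delta_n)^{\delta_na^2}\le e^{-a^2}.$$
By (D$_\alpha$), $\E(e^{(1-\delta)\kappa|X|^\alpha}\ind_{|X|^2>1/\lambda})\le\lambda^3\,\E(|X|^6e^{(1-\delta)\kappa|X|^\alpha})=O(\lambda^3)$. No observation belongs to both $\I$ and $\mathcal H$, so \eqref{mgf} yields
$$\E\exp\big(taW-t^2a^2/2+(1-\delta)\kappa R^\alpha\big)\le e^{o(a^2)}.$$
If $\I$ is regular, then $|W|\le C_1a$. So $W^2/2\le taW-t^2a^2/2+\delta I$ for some $t$ in a fixed finite grid of $[-C_1,C_1]$. Markov's inequality at each point of the grid, together with Lemma \ref{regular}, gives $\PP(E^c)\le e^{-(1-4\delta)I}$ for large $n$. It remains to show that $T_n\le x$ on $E$. All the estimates below are uniform on $E$.

\medskip\noindent\underline{Reduction to one large regressor.} Since $\alpha\le2$, we have $\sum_{\mathcal H}|X_i|^2\le R^2$. Moreover $\sum_{\J\setminus\mathcal H}(1+|X_i|^2)\le2k/\lambda=o(a\sqrt n)$. The indices of $\J\setminus\mathcal H$ thus contribute $o(1)$ to $s$ and to $b$, and $o(a)$ to $A$.

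Let $d=1$. The sum $\sum_{\mathcal H}|U_i|$ is at most $R$ if $\alpha\le1$. It is at most $R^\alpha\le Ca^2=o(a\sqrt n)$ if $\alpha>1$. Hence $|A|\le R/\sqrt n+o(a)$, and $s\le1+R^2/n+o(1)$. By convexity of the norm, one of the two points $y=\pm R$ satisfies $\|(W,A)\|\le\|(W,A_y)\|+o(a)$.

Let $d\ge2$. By \eqref{size}, $R^2\le Cx\sqrt n=o(n)$, so $s=1+o(1)$. The vector $\sum_{\mathcal H}U_iX_{*i}$ has norm at most $R^2/2$. It can therefore be written as $uy_*$ with $u=|y_*|$, and then $y=(u,y_*)$ satisfies $|y|\le R$. Both $|\sum_{\mathcal H}U_i|\le\sqrt\lambda R^2$ and $u\le R$ are $o(x\sqrt n)$. Hence $A=A_y+o(x)$.

In both cases $b=o(1)$ and $|A|\le Cx$, so that $\mu=o(1)$. We have also found $y$ such that $|y|\le R$ and
\begin{equation}\label{red}
s\le(1+o(1))s_y,\qquad s\|(W,A)\|\le(1+o(1))s_y\|(W,A_y)\|+o(x+as_y).
\end{equation}

\noindent\underline{End of the upper bound.} By definition of the norm, $W+A^T\hat\eta\le\|(W,A)\|\sigma(\hat\eta)$. By (H), the remainder in \eqref{ex2} is $o(a+|A|)\sigma(\hat\eta)$. Furthermore $\sqrt k=o(a)$ and $|A|\le C\|(W,A)\|$. Lemma \ref{expansion} and \eqref{red} thus give
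$$T_n\le(1+o(1))\,s\,\big(\|(W,A)\|+o(a)\big)\le(1+o(1))s_y\|(W,A_y)\|+o(x+as_y).$$
The cost of $(W,y)$ is less than $(1-\delta)I$, which is at most $I_n(\sqrt{1-\delta}\,x)$ by \eqref{scal}. Hence $s_y\|(W,A_y)\|<\sqrt{1-\delta}\,x$. The cost of $(\sqrt\delta a,y)$ is less than $I$, and $\|(w,A_y)\|\ge|w|$. Hence $as_y<x/\sqrt\delta$. It follows that $T_n<x$ on $E$ for large $n$, and so $\PP(T_n>x)\le e^{-(1-4\delta)I}$.

\subsubsection*{The lower bound}

\noindent\underline{Choice of a configuration.} Let $(w,y)$ attain $I_n(x/(1-3\delta))$. If $\|(w,A_y)\|<\delta a$, we replace $w$ by $\delta a$, which increases this norm. By \eqref{scal}, for $\delta$ small,
\begin{equation}\label{conf}
s_y\|(w,A_y)\|\ge\frac x{1-3\delta},\qquad\|(w,A_y)\|\ge\delta a,\qquad\frac{w^2}2+\kappa|y|^\alpha\le(1+8\delta)I\le\frac34a^2 .
\end{equation}
By \eqref{size}, we have $|y|=o(n)$, $|y_*|^2=o(n)$ and $|A_y|\le Cx$.

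It is enough to argue along a subsequence of any given subsequence. We may thus assume that $w/a$ and $(w,A_y)/\|(w,A_y)\|$ converge. After changing $(w,u)$ into $(-w,-u)$ if necessary, there is a fixed vector $\eta^*$ such that, for large $n$,
\begin{equation}\label{eta}
w+A_y^T\eta^*\ge(1-\delta)\,\|(w,A_y)\|\,\sigma(\eta^*).
\end{equation}
By continuity, we can choose it with a nonzero first coordinate $t^*$. We write $\eta^*=t^*(1,z^*)$.

\medskip\noindent\underline{The ordinary observations.} Let $\I=\{3,\dots,n\}$, and let $\delta'>0$ be small compared with $\delta$. Let $E'$ be the event that all observations in $\I$ are ordinary, that $\I$ is regular, and that
$$|W-w|\le\delta'a,\qquad\langle U^2\e^2\rangle\le1+\delta'.$$
They are all ordinary with probability at least $(1-K\lambda^3)^n=e^{-o(a^2)}$. Conditionally on this they are i.i.d.\ and \eqref{mgf} still holds, so the G\"artner--Ellis theorem applies to $W$.

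Next let $g=U^2\e^2\chi$ and $M=2/\delta'$. Since $\lambda^2g\le1$ and $\E g^2\le K/\lambda$, we have $\E e^{M\lambda^2g}\le1+M\lambda^2+e^MK\lambda^3$. Markov's inequality gives $\PP(\langle g\rangle>1+\delta')\le e^{-a^2}$ for large $n$. With Lemma \ref{regular} and \eqref{conf}, we obtain
$$\PP(E')\ge e^{-w^2/2-o(a^2)}-Ce^{-a^2}\ge e^{-w^2/2-o(a^2)}.$$

\noindent\underline{The two exceptional observations.} On $E'$, we impose the following conditions, in this order.
\begin{enumerate}
\item $|X_2-y|\le1/n$ and, if $d\geq2$, $|X_{*1}-z^*|\le1/n$.
\item $U_1$ is within $1/n$ of its prediction by the regression of $U$ on $Z$ fitted to observations $2,\dots,n$.
\item $\e_1\in[nt^*,nt^*+1]$.
\item $\e_2$ is within $1/n$ of its prediction by the regression of $\e$ on $(U,Z)$ fitted to all the other observations.
\end{enumerate}
In condition 2, the coefficient vector is $O((a+|A_y|)/\sqrt n)$, so $U_1=o(1)$. In condition 4, the Gram matrix divided by $n$ tends to the identity, and the cross moments divided by $n$ tend to $(0,\eta^*)$. The coefficient vector thus tends to $(0,\eta^*)$, and $|\e_2|\le n$ for large $n$.

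Each condition restricts one variable, given the previous ones, to a set of Lebesgue measure at least $n^{-C}$. Since $X_1$ is bounded and $|\e_1|+|\e_2|\le Cn$, (D$_\alpha$) and Fubini's theorem show that the four conditions hold with conditional probability at least
$$c_\delta'\,n^{-C}\exp\big(-(\kappa+\delta)(|y|+1)^\alpha\big).$$
Recall that $\log n=o(I)$. By \eqref{conf}, the whole configuration has probability at least $e^{-(1+C\delta)I}$ for large $n$, with $C$ independent of $\delta$.

\medskip\noindent\underline{Value of the statistic.} We apply Lemma \ref{expansion} with $\J=\{1,2\}$. Here
$$s=(1+o(1))s_y,\qquad A=A_y+o(1),\qquad b=o(1),\qquad\mu=o(1).$$
We now use the formulas for adding one observation. By condition 4, adding observation 2 changes the coefficients of $\e$ on $(U,Z)$ by $o(1)$. These coefficients are $(\hat\theta,\hat\eta-\hat\theta\hat\pi)$, so $\hat\eta\to\eta^*$. Conditions 2 and 4 also give $|\hat U_1|\le1/n$ and $|\hat\e_2|\le(1-h_2)/n$. Since $|\hat\e_1|+|\hat U_2|\le Cn$, both $v_1$ and $v_2$ are $O(n^{-1/2})$. Finally $\sigma_\I^2(\hat\eta)\le\sigma^2(\eta^*)+\delta'+o(1)$ on $E'$. Therefore
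$$T_n\ge(1-o(1))\,s_y\,\frac{w+A_y^T\eta^*-\delta'a-o(a+|A_y|)}{\big(\sigma^2(\eta^*)+\delta'+o(1)\big)^{1/2}}.$$
By \eqref{conf} and \eqref{eta}, if $\delta'$ is small enough, then for large $n$ the numerator is positive and the right-hand side is at least $(1-2\delta)s_y\|(w,A_y)\|>x$. Thus $\PP(T_n>x)\ge e^{-(1+C\delta)I}$. Letting $\delta\to0$ in both bounds proves the first assertion.

For the second assertion, we restrict \eqref{defI} to $y=0$, which gives $I=\rho x^2/2$. In the upper bound, $\mathcal H$ is empty for large $n$, so $R=0$. In the lower bound, $X_1$ and $X_2$ tend to zero, so the density is only used for $y$ near $0$. The rest is unchanged. \qed

\subsubsection*{The corrections HC2 and HC3}

These corrections can only increase $V$, so the upper bounds in Theorems \ref{cramer} and \ref{rate} remain true. On the events used for the lower bounds, every ordinary observation has $h_i\le2F_i/n\le2\lambda$, so its term $v_i$ is multiplied by $1+O(\lambda)$. This preserves condition (i) of Lemma \ref{sum}, which is all that the lower bound of that lemma uses. In the last construction, $h_1=O(1/n)$ and $|\hat\e_2|/(1-h_2)\le1/n$, so the corrected $v_1$ and $v_2$ are still $O(n^{-1/2})$. The lower bounds therefore remain true as well.

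\subsection{Proof of Corollary \ref{zones}}

(a) Since $|UZ|\le|U|+|U||X_*|$ and $\lambda|U|\le1/4+\lambda^2U^2$,
\begin{equation}\label{aL}
a^2L\le1/4+2\lambda^2|X|^2+\lambda|X|^2\ind_{d\ge2}+|m|\lambda^2|Z\e|.
\end{equation}
The minimum of two positive numbers is at most any weighted geometric mean of them. Hence
\begin{gather*}
\min(\lambda^2|X|^2,a^2)\le a^2n^{-\alpha/2}|X|^\alpha,\qquad\min(\lambda|X|^2,a^2)\le a^{2-\alpha/2}n^{-\alpha/4}|X|^\alpha,\\
\min(\lambda^2|Z\e|,a^2)\le a^2n^{-\beta}|Z\e|^\beta .
\end{gather*}
If $a\le cn^\nu$, the coefficients that are needed can be made as small as we wish by the choice of $c$. As $1/\bP(x)\le Ce^{a^2}$, we obtain
$$\min\big(e^{Ca^2L},1/\bP(x)\big)\le C\exp\Big(\frac{|X|^\alpha+|Z\e|^\beta\ind_{m\neq0}}{4K}\Big).$$
The right-hand side has a bounded second moment. By \eqref{aL} and the tail assumptions, $\PP(a^2L>1)\le C\lambda^6$. The Cauchy--Schwarz inequality gives $R_n(x)\le Cn\lambda^3=Ca^3/\sqrt n$, and Theorem \ref{cramer} applies.

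\medskip\noindent(b) Let $x\ll n^{\nu_d(\alpha)}$. Since $I_n(x)\le\rho x^2/2$, a minimizer in \eqref{defI} satisfies $|y|\le Cx^{2/\alpha}$. Thus $|y|^2=o(n)$ if $d=1$, and $|y|^2=o(x\sqrt n)$ if $d\ge2$. In both cases $s_y\to1$ and $A_y=o(x)$. The constraint then gives $|w|\ge(1-o(1))\sqrt\rho\,x$, so that $I_n(x)\sim\rho x^2/2$.

Let $x\gg n^{\nu_d(\alpha)}$. If $d=1$, the choice $w=x/s$, $u^2=n(s-1)$ shows that
$$I_n(x)\le\frac{x^2}{2s^2}+\kappa(ns)^{\alpha/2}$$
for every $s\ge1$. If $d\ge2$, the choice made before \eqref{size} shows that $I_n(x)\le C(x\sqrt n)^{\alpha/2}$. In both cases $I_n(x)=o(x^2)$. Theorem \ref{rate} gives the two assertions.

\medskip\noindent(c) Sufficiency follows from (a). If $m\ne0$, then $\rho<1$, and the first assertion of (b) contradicts the equivalence at $x_n=n^{\nu'}$ for small $\nu'>0$. If $\nu>\nu_d(\alpha)$, the second assertion contradicts it for $\nu_d(\alpha)<\nu'<\nu$. \qed

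\subsection{Proof of Lemma \ref{expansion}}

Note that $\lambda\le\mu\le c$. Regularity and (H) give
$$\sigma_\I^2(\eta)\ge\sigma^2(\eta)-C\sqrt\lambda\,(1+|\eta|^2)\ge(1-C\sqrt\lambda)\,\sigma^2(\eta)\ge\frac{1+|\eta|^2}{2K}.$$
The Gram matrix of $(U,Z)$ over $\I$, hence also over the whole sample, has all its eigenvalues at least $n/2$. Since $n^{-1}\sum_iU_iZ_i=\langle UZ\rangle+A/\sqrt n=O(\mu)$ and $\langle Z\e\rangle=O(\lambda)$, the bounds on $\hat\pi$ and $\hat\eta$ follow. Next,
$$D=\frac1n\sum_iU_i^2-\hat\pi^T\frac1n\sum_iU_iZ_i=s+O(\mu),\qquad D_\I:=\frac1n\sum_{i\in\I}\hat U_i^2=1+O(\mu).$$
This proves \eqref{ex1}.

\medskip\noindent\underline{The numerator.} The normal equation $\sum_i\hat U_i\hat\e_i=0$ can be written
$$\sqrt n\,\hat\theta D_\I=\frac1{\sqrt n}\sum_{i\in\I}\hat U_i\e_i-\frac1{\sqrt n}\sum_{i\in\I}\hat U_iZ_i^T\hat\eta+\sum_{i\in\J}v_i .$$
The first term is $W-\sqrt n\,\hat\pi^T\langle Z\e\rangle=W+O(a\mu)$. For the second one, the normal equation $\sum_i\hat U_iZ_i=0$ gives
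$$-\frac1{\sqrt n}\sum_{i\in\I}\hat U_iZ_i=\frac1{\sqrt n}\sum_{i\in\J}\hat U_iZ_i=A-\frac1{\sqrt n}\sum_{i\in\J}Z_iZ_i^T\hat\pi=A+O(b\mu\sqrt n).$$
This proves \eqref{ex2}. Let $V_\J^2=\sum_{i\in\J}v_i^2$. Since $|W|\le C_1a$, $b\le1$ and $|\sum_\J v_i|\le aV_\J$, it follows that
\begin{equation}\label{theta}
|\hat\theta|\le C\mu\,(1+|\hat\eta|+V_\J).
\end{equation}

\noindent\underline{The denominator.} For $i\in\I$,
$$\big|\sqrt n\,v_i-U_i(\e_i-\hat\eta^TZ_i)\big|=\big|\hat\pi^TZ_i(\e_i-\hat\eta^TZ_i)+\hat\theta\hat U_i^2\big|\le CF_i\big(\mu(1+|\hat\eta|)+|\hat\theta|\big).$$
We use the triangle inequality in $\R^n$, the bound $\langle F^2\rangle\le C_1$, and \eqref{theta}:
$$\Big|V-\big(\sigma_\I^2(\hat\eta)+V_\J^2\big)^{1/2}\Big|\le C\mu\,(1+|\hat\eta|+V_\J)\le C\mu\,\big(\sigma_\I^2(\hat\eta)+V_\J^2\big)^{1/2}.$$
The last step uses the first display of this proof. This gives \eqref{ex3}. \qed

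\begin{thebibliography}{99}

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart (2013) {\em Concentration Inequalities}. Oxford University Press.

\bibitem{CTW} J. Chang, C. Y. Tang and Y. Wu (2013) Marginal empirical likelihood and sure independence feature screening. {\em Ann. Statist.} {\bf 41}, pp: 2123--2148.

\bibitem{CKR} W. Chang, A. K. Kuchibhotla and A. Rinaldo (2023) Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

\bibitem{CJ} A. Chesher and I. Jewitt (1987) The bias of a heteroskedasticity consistent covariance matrix estimator. {\em Econometrica} {\bf 55}, pp: 1217--1222.

\bibitem{DTT} J. Dedecker, M. L. Taupin and A. S. Tocquet (2025) A model-free screening procedure. arXiv:2512.07423.

\bibitem{DZ} A. Dembo and O. Zeitouni (1998) {\em Large Deviations Techniques and Applications}, 2nd edition. Springer.

\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira (2016) Sub-Gaussian mean estimators. {\em Ann. Statist.} {\bf 44}, pp: 2695--2725.

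\bibitem{Ei} F. Eicker (1967) Limit theorems for regressions with unequal and dependent errors. {\em Proc. Fifth Berkeley Symp. Math. Statist. Probab.} {\bf 1}, pp: 59--82.

\bibitem{FHY} J. Fan, P. Hall and Q. Yao (2007) To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? {\em J. Amer. Statist. Assoc.} {\bf 102}, pp: 1282--1288.

\bibitem{FL} J. Fan and J. Lv (2008) Sure independence screening for ultrahigh dimensional feature space. {\em J. R. Stat. Soc. Ser. B} {\bf 70}, pp: 849--911.

\bibitem{H} B. E. Hansen (2021) The exact distribution of the White $t$-ratio. Working paper, University of Wisconsin.

\bibitem{IL} I. A. Ibragimov and Yu. V. Linnik (1971) {\em Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.

\bibitem{JSW} B.-Y. Jing, Q.-M. Shao and Q. Wang (2003) Self-normalized Cram\'er-type large deviations for independent random variables. {\em Ann. Probab.} {\bf 31}, pp: 2167--2215.

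\bibitem{KRW} A. K. Kuchibhotla, A. Rinaldo and L. Wasserman (2020) Berry--Esseen bounds for projection parameters and partial correlations with increasing dimension. arXiv:2007.09751.

\bibitem{LS} W. Liu and Q.-M. Shao (2014) Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. {\em Ann. Statist.} {\bf 42}, pp: 2003--2025.

\bibitem{MW} J. G. MacKinnon and H. White (1985) Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties. {\em J. Econometrics} {\bf 29}, pp: 305--325.

\bibitem{N} A. V. Nagaev (1969) Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I. {\em Theory Probab. Appl.} {\bf 14}, pp: 51--64.

\bibitem{PP} B. M. P\"otscher and D. Preinerstorfer (2021) Valid heteroskedasticity robust testing. MPRA Paper 107420.

\bibitem{S} Q.-M. Shao (1997) Self-normalized large deviations. {\em Ann. Probab.} {\bf 25}, pp: 285--328.

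\bibitem{SZ} Q.-M. Shao and W.-X. Zhou (2016) Cram\'er type moderate deviation theorems for self-normalized processes. {\em Bernoulli} {\bf 22}, pp: 2029--2079.

\bibitem{W} H. White (1980) A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. {\em Econometrica} {\bf 48}, pp: 817--838.

\end{thebibliography}
\end{document}
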